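# A CURVILINEAR SEARCH ALONG THE LEVENBERG–MARQUARDT PATH FOR CONVEX–CONCAVE SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for convex–concave problems is usually globalized by adding a projection, an extragradient step, or an anchor. We show that a search along the Levenberg–Marquardt path is enough by itself. Suppose that the problem is unconstrained, that the Hessian has a known Lipschitz constant $L$, and that a saddle point lies within distance $R$ of the start. A deterministic choice of the path parameter then reduces the gradient norm to $\varepsilon$ in $O((LR^2/\varepsilon)^{2/3})$ steps, each using one Hessian and logarithmically many function and gradient values. The corresponding bound for the Newton proximal extragradient method is $O(LR^2/\varepsilon)$. In the worst case, no search along the path that keeps the gradient norm below a fixed multiple of its initial value can improve on that order. Applied to Tikhonov regularizations, with $R$ known, our search attains the exponent $2/5$ of the optimal second-order methods. The constants are independent of the dimension, but very large.

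**Key words.** saddle points, curvilinear search, Levenberg–Marquardt, pseudo-transient continuation, global convergence, complexity

**AMS subject classifications.** 65K05, 90C47

## 1. Introduction.

Our subject is the unconstrained saddle point problem
$$\min_x\max_y f(x,y),\qquad z=(x,y)\in\mathbb R^n .$$
Throughout, $f\in C^2$ is convex in $x$ and concave in $y$, its Hessian is Lipschitz with a known constant $L>0$, and some saddle point lies within distance $R$ of the starting point. The symbol $\|\cdot\|$ denotes the Euclidean norm. Put
$$F=(\nabla_xf,-\nabla_yf),\qquad J=F',\qquad S=\tfrac12(J+J^T)=\operatorname{diag}(f_{xx},-f_{yy})\succeq0 .$$
The saddle points are the zeros of $F$. The methods we study move along the Levenberg–Marquardt path of the current point:
$$z_+=z+s(\mu),\qquad s(\mu)=-(J(z)+\mu I)^{-1}F(z),\qquad \mu>0. \tag{1}$$
The only freedom is the choice of one number per iteration.

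For minimization, Dennis, Echebest, Guardarucci, Martínez, Scolnik, and Vacchino [1] searched this path directly in $\mu$. They observed that an orthogonal reduction of the model Hessian makes each trial cheap, and they obtained global convergence from a decrease in $f$. Global rates for particular choices of $\mu$ came later [8], [10]. We ask what such a search can achieve when there is no objective to decrease.

Iteration (1) is also known as pseudo-transient continuation. Its classical analysis [6] assumes that the flow $\dot z=-F(z)$ converges, which already fails for $f=xy$. Other global results either need stronger hypotheses, such as strong convexity–concavity or an error bound [3], or they alter the iteration. Solodov and Svaiter [12] follow (1) by a projection. The closest earlier work is that of Monteiro and Svaiter [9], who follow it by an extragradient step and reach $\|F\|\le\varepsilon$ in $O(LR^2/\varepsilon)$ iterations. Recent methods for monotone problems attain the optimal exponent $2/5$, up to logarithms [4], [13], but they also leave the path. We know of no previous bound for (1) itself that is as good as the one in [9].

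We prove that (1) alone reaches $\|F\|\le\varepsilon$ in $O((LR^2/\varepsilon)^{2/3})$ iterations, and that a variant converges to a saddle point. Neither a bound on $J$ nor bounded level sets are assumed. The search does not try to reduce $\|F\|$ at each step, and we show that a search that does cannot have this complexity. Instead, it selects a stretch of the path on which $f$ is nearly flat, and then a point of that stretch at which $f$ is flat on all smaller scales. At such a point the Newton model is accurate far beyond the radius that the Lipschitz condition alone would give.

Section 2 states the algorithm, and §3 proves the facts about flat directions on which it rests. Section 4 analyzes one iteration. In §5 we bound the sum of the fourth powers of the parameters, and §6 deduces convergence and complexity. Section 7 contains the lower bound, and §8 discusses implementation and limitations.

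## 2. The algorithm.

For $d=(a,b)$ define
$$\psi_z(d)=f(x+a,y)-f(x,y+b)-F(z)^Td,\qquad \omega_z(d)=\psi_z(d)+\psi_z(-d). \tag{2}$$
Both functions are convex and nonnegative, and they vanish at $0$. A value of $\omega_z$ costs four values of $f$. The secant curvature of a segment is
$$\kappa(z,z')=(F(z')-F(z))^T(z'-z)=\psi_z(z'-z)+\psi_{z'}(z-z')\ge0 . \tag{3}$$

The algorithm has two universal constants, a large $K$ and a small $\sigma$. It also uses an overestimate $M\ge KL$ of the Lipschitz constant.

ALGORITHM 2.1 (one search). Given $z$, $M$, and the previous parameter $\mu_-$:

*Step* 1. Let $\mu$ be the first of $\mu_-/2,\ \mu_-,\ 2\mu_-,\dots$ for which $s=s(\mu)$ satisfies
$$\omega_z(64s)+(Js)^T(S+\mu I)^{-1}Js\le\sigma^2\mu^3/M^2, \tag{4}$$
$$\omega_z(Ks)\le\mu^3/M^2 . \tag{5}$$

*Step* 2. Put $p(t)=s(\mu/t)$ and $\mathcal I=[1,2]$. While $|\mathcal I|\,(M\|s\|/\mu)^3>\sigma^2$, cut $\mathcal I$ into eight equal pieces and replace it by that one of the six inner pieces $[a,b]$ for which $\kappa(z+p(a),z+p(b))$ is least.

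*Step* 3. Let $t$ be the midpoint of $\mathcal I$. Return $\mu$ and $z_+=z+p(t)$.

ALGORITHM 2.2 (one stage). Given $M$ and $z_0$ with $g=\|F(z_0)\|>0$, put $\mu_{-1}=\sqrt{Mg/\sigma}$. For $k=0,1,\dots$, using the path at $z_k$:

*Step* 1. If $\|F(z_k+s(\mu_{-1}))\|\le g/2$, return this point.

*Step* 2. Otherwise obtain $\mu_k$ and $z_{k+1}$ from $z_k$ and $\mu_{k-1}$ by Algorithm 2.1.

ALGORITHM 2.3. Take one step (1) with $\mu=L\|s(\mu)\|$. Then run stages $j=0,1,\dots$ with constants $M_j$, each starting where the last one ended. Stop if a zero of $F$ is met.

The equation for the first $\mu$ has a solution because $\|F\|/(\|J\|+\mu)\le\|s(\mu)\|\le\|F\|/\mu$. Every step taken has the form (1). The $M_j$ are specified in §6.

Below, $C$ and $c$ denote positive absolute constants, which may change from line to line and do not depend on $K$ or $\sigma$. We fix $K$ sufficiently large, and then $\sigma$ sufficiently small in terms of $K$. We write
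$$\eta=K^{-1/6},\qquad \theta=(L/M)^{1/3}\le\eta^2,\qquad \gamma=9/5 .$$

## 3. Flat directions.

Fix $z$ and a number $\nu\ge L^{2/3}$. Let $|w|^2=w^T(S(z)+\nu I)w$, let $|\cdot|_*$ be the dual norm, and for a matrix let $|A|=\max|Aw|_*/|w|$. We call these the norms at $z$. The Lipschitz condition gives
$$\big|\psi_z(w)-\tfrac12w^TS(z)w\big|\le\tfrac16L\|w\|^3\le\tfrac16|w|^3,\qquad |J(z'+w)-J(z')|\le|w| . \tag{6}$$
Hence, by convexity, for $|w|\le\frac12$,
$$\psi_z(d+w)\le\tfrac12\psi_z(2d)+2|w|^2,\qquad \omega_z(d+w)\le\tfrac12\omega_z(2d)+4|w|^2 . \tag{7}$$
In the other direction, for all $w$ and $0<\beta\le\frac12$,
$$|w|\le\beta+\sqrt{2\nu}\,\|w\|+6\psi_z(w)/\beta . \tag{8}$$
Indeed, suppose $|w|$ exceeds each of the first two terms. Then $u=\beta w/|w|$ has $u^TSu\ge\beta^2/2$, so $\psi_z(u)\ge\beta^2/6$ by (6). By convexity, $\psi_z(w)\ge\beta|w|/6$.

Call a vector *pure* if it has the form $(a,0)$ or $(0,b)$; these are its two possible *types*. Every $d$ is a sum $d_x+d_y$ of pure vectors, and $\omega_z(d)=\omega_z(d_x)+\omega_z(d_y)$. We will use the following elementary fact:
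$$\phi\text{ convex},\quad \phi(\pm1)\le\phi(0)+m\quad\Longrightarrow\quad|\phi(\tau)-\phi(0)|\le m|\tau|\ \text{ for }|\tau|\le1 . \tag{9}$$

LEMMA 3.1. *For all $z,d,e$ and $|\tau|\le1$,*
$$|\omega_{z+\tau d}(e)-\omega_z(e)|\le C|\tau|\,\big(\omega_z(4d)+\omega_z(4e)\big).$$

*Proof.* First let $d$ and $e$ be pure, and put $m=\omega_z(2d)+\omega_z(2e)$. If they have the same type, then
$$\omega_{z+\tau d}(e)=\psi_z(\tau d+e)+\psi_z(\tau d-e)-2\psi_z(\tau d).$$
Each of the three values of $\psi_z$ is convex in $\tau$ and lies in $[0,m/2]$. By (9), the change is at most $2m|\tau|$.

If the types differ, then $\phi(\tau)=2\psi_z(\tau d)-\omega_{z+\tau d}(e)$ is convex, because the terms $f(z+\tau d)$ cancel. Also $\phi(\pm1)-\phi(0)\le2\omega_z(d)+\omega_z(e)$ and $\psi_z(\tau d)\le|\tau|\omega_z(d)$. So (9) again gives the bound $2m|\tau|$.

For pure $d$ and arbitrary $e$, addition gives $4m|\tau|$. For arbitrary $d$, move first to $z'=z+\tau d_x$ and then by $\tau d_y$. The case just proved bounds $\omega_{z'}(2d_y)+\omega_{z'}(2e)$ by $C(\omega_z(4d)+\omega_z(4e))$, and the result follows. □

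The next lemma says that the Jacobian changes little along a flat segment, however long the segment is. Stability of the Hessian in its own norm is a hypothesis in [5]. Here a local form of it follows from convexity–concavity.

LEMMA 3.2. *There is an absolute $\tau_0\in(0,\frac14]$ such that, if $\omega_z(d)\le1$ and $0<\tau\le\tau_0$, then*
$$|J(z+\tau d)-J(z)|\le C\tau^{1/3},$$
*and the norms at $z$ and $z+\tau d$ agree within a factor $2$.*

*Proof.* The set $W=\{w:\omega_z(w)\le1\}$ is convex and symmetric. It contains $d_x$, $d_y$, and the ball $|w|\le\frac12$. By Lemma 3.1, $\omega_{z'}\le C$ on $W/4$ whenever $z'\in z+W/4$.

Let $a,b$ be pure with $|a|=|b|=\tau^{1/3}$. For small $\tau_0$ they lie in $W/100$, and all base points below lie in $z+W/4$. Write $\Delta_af(z')=f(z'+a)-f(z')$. We claim that
$$|\Delta_{\tau d}\Delta_a\Delta_bf(z)|\le C\tau . \tag{10}$$
For vectors $a,b$ of the same type,
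$$\Delta_a\Delta_bf(z')=\pm\Big[\omega_{z''}\big(\tfrac{a+b}2\big)-\omega_{z''}\big(\tfrac{a-b}2\big)\Big],\qquad z''=z'+\tfrac{a+b}2 . \tag{11}$$
In this case (10) follows from Lemma 3.1 at $z''$, with direction $d/16$ and parameter $16\tau$.

Now let $a$ have the type of $d_x$ and $b$ that of $d_y$. Apply (11) to the pair $a,\tau d_x$, and apply (9) to $t\mapsto\omega_{z''}(a/2+td_x/8)$. This gives $|\Delta_a\Delta_{\tau d_x}f(z')|\le C\tau$. The same holds for the pair $b,\tau d_y$. Then (10) follows from
$$\Delta_{\tau d}\Delta_a\Delta_bf(z)=\Delta_b\Delta_a\Delta_{\tau d_x}f(z)+\Delta_a\Delta_b\Delta_{\tau d_y}f(z+\tau d_x).$$

The norms are block diagonal, so they are unaffected by the change of sign between $\nabla^2f$ and $J$. By (6), $\Delta_a\Delta_bf(z')$ differs from $a^T\nabla^2f(z')b$ by at most $2\tau$. Thus
$$|a^T(\nabla^2f(z+\tau d)-\nabla^2f(z))b|\le C\tau=C\tau^{1/3}|a|\,|b| .$$
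Splitting arbitrary vectors into pure parts proves the first assertion. Taking symmetric parts and reducing $\tau_0$ proves the second. □

Define the linearization error and the second difference of a segment by
$$r(z,z')=F(z')-F(z)-J(z)(z'-z),\qquad E(z,z')=F(z)-2F\big(\tfrac{z+z'}2\big)+F(z').$$

LEMMA 3.3. *If $z$ is the midpoint of $z'$ and $z''$, and $\kappa=\kappa(z',z'')\le1$, then $|E(z',z'')|_*\le4\sqrt\kappa$.*

*Proof.* Add the inequalities $\kappa(z',z+w)\ge0$ and $\kappa(z'',z+w)\ge0$ to obtain
$$E(z',z'')^Tw\le\tfrac12\kappa+2w^T(F(z+w)-F(z))\le\tfrac12\kappa+2|w|^2+|w|^3 .$$
Maximize over $|w|=\sqrt\kappa$, or let $w\to0$ if $\kappa=0$. □

If $F$ is quadratic along a segment, then $r=2E$. This remains nearly true when the segment starts at a point that is flat on all scales.

LEMMA 3.4. *Let $0<\tau_1\le\tau_0$. Suppose that $\omega_z(d/\tau_1)\le1$, and that $\omega_z(\tau d)\le B\tau^\gamma$ for $0\le\tau\le4$. Then*
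$$|r(z,z+d)-2E(z,z+d)|_*\le C\tau_1^{1/6}\sqrt B .$$

*Proof.* For $0<\tau\le1$, put $E(\tau)=E(z,z+\tau d)$, $a=\tau d_x/4$, and $b=\tau d_y/4$. Let $T_a,T_b$ be the shifts by $a,b$, and let $T=T_aT_b$. Then
$$E(\tau)-4E(\tau/2)=(T-1)^3(T+3)F(z).$$
Substitute $T-1=(T_a-1)+T_a(T_b-1)$. Every term of the cube contains $(T_a-1)^2$ or $(T_b-1)^2$. So the right-hand side is a fixed linear combination of vectors
$$F(z'+e)-2F(z')+F(z'-e),\qquad e\in\{a,b\}, \tag{12}$$
whose three points belong to the grid $\{z+ia+jb:0\le i,j\le4\}$.

Up to the signs of its two blocks, (12) is $\nabla G(0)$ for the nonnegative function $G(w)=\omega_{z'+w}(e)$. We bound it by the argument behind Glaeser's inequality [2]. Put $\beta=(\tau\tau_1)^{1/3}$. Lemma 3.1 gives
$$G(0)\le C\omega_z(4\tau d)\le C\min\{B\tau^\gamma,\beta^3\}.$$
Lemma 3.2 gives $|\nabla^2G(0)|\le C\beta$, and $\nabla^2G$ is $4L$-Lipschitz. Hence
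$$0\le G(0)+\nabla G(0)^Tw+C\beta|w|^2+|w|^3 .$$
Taking $|w|=\sqrt{G(0)/\beta}\le C\beta$ yields $|\nabla G(0)|_*\le C\sqrt{\beta G(0)}$. This also holds if $G(0)=0$, since then $\nabla G(0)=0$.

As $\frac16+\frac\gamma2=\frac{16}{15}$, we have proved
$$|E(\tau)-4E(\tau/2)|_*\le C\tau_1^{1/6}\sqrt B\,\tau^{16/15}.$$
Summing a geometric series gives
$$|E(2^{-j})-4^{-j}E(1)|_*\le C\tau_1^{1/6}\sqrt B\,2^{-16j/15}.$$
Finally, $E(\tau)=r(z,z+\tau d)-2r(z,z+\tau d/2)$, so $r(z,z+d)=\sum_{j\ge0}2^jE(2^{-j})$. Multiply the last estimate by $2^j$ and sum. □

## 4. Analysis of one iteration.

In this section and the next we follow one stage and ignore its stopping test, so that its sequence is infinite. Dividing $f$ by $M$, we assume $M=1$ and $L=\theta^3$.

To work *in units of $\mu$* means to replace $f(z)$ by $\mu^{-3}f(\mu z)$. This preserves $L$ and commutes with the algorithm. It divides parameters, Jacobians, and lengths by $\mu$, values of $F$ by $\mu^2$, and values of $\psi,\omega,\kappa$ by $\mu^3$. After such a change of units, the norms of §3 are taken with $\nu=1$ unless we say otherwise.

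Let $F_k,J_k,S_k$ be the values at $z_k$. Write the step as
$$s_k=z_{k+1}-z_k=-h_kv_k,\qquad v_k=(I+h_kJ_k)^{-1}F_k,\qquad 1\le h_k\mu_k\le2 .$$
Let $\kappa_k,E_k,r_k$ be the values of $\kappa,E,r$ at $(z_k,z_{k+1})$, and let $r'_k=r(z_{k+1},z_k)$. Put $v_{-1}=0$ and $r_{-1}=F_0$. Then, for $k\ge0$,
$$F_k=v_k-J_ks_k=v_{k-1}+r_{k-1},\qquad J_{k+1}s_k=J_ks_k+r_k+r_k' . \tag{13}$$
Consequently, for $t>0$,
$$(I+tJ_k)^{-1}F_k=v_{k-1}+(I+tJ_k)^{-1}(r_{k-1}-tJ_kv_{k-1}). \tag{14}$$
Multiplying $(I+tJ)w=u$ by $w^T$ shows that, in the norms at the point where $J$ is evaluated,
$$|(I+tJ)^{-1}u|\le\max\{1,1/t\}\,|u|_*,\qquad\text{and also}\quad |u|_*\le\|u\|\le|u| . \tag{15}$$

LEMMA 4.1. *Every search terminates, and $\mu_{k-1}/2\le\mu_k\le C\mu_{k-1}$. In units of $\mu_k$, with the norms at $z_k$:*

(a) *$|J(z')-J_k|\le C\eta^2$ for $z'\in[z_k,z_{k+1}]$;*

(b) *$\kappa_k\le C\sigma^2$ and $|v_k-v_{k-1}|\le C\sigma$;*

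(c) *$|r_k-2E_k|_*+|r_k'-2E_k|_*\le C\eta\sigma$;*

(d) *$r_k^T(S_{k+1}+\theta^2I)^{-1}r_k\le C\sigma^2$.*

*Proof.* Write $z=z_k$, $J=J_k$, and $v=v_{k-1}$. We carry the following induction hypothesis, in units of $\mu_{k-1}$ and with an absolute constant $A\geq1$:
$$|r_{k-1}|_*+|Jv|_*\le A\sigma,\qquad \omega_z(\tau v)\le A\sigma^2\tau^\gamma\ \ (0\le\tau\le1),\qquad \omega_z(Kv/A)\le1 . \tag{16}$$
It holds for $k=0$, where $v=0$ and $\|F_0\|=\sigma$. In this proof, constants that depend on $A$ are written $C_A$.

*The trials of Step* 1. For $0<t\le4$, (14) and (15) give
$$s(1/t)=-tv+w,\qquad |w|\le C_A\sigma,\qquad Js(1/t)=-r_{k-1}-w/t .$$
If $t\le\min\{1/128,1/(2A)\}$, then by (7) and (16) the left side of (4) is at most $C_A\sigma^2t^{-2}$, and that of (5) is at most $1$. The right sides are $\sigma^2t^{-3}$ and $t^{-3}$. So both tests pass once $1/t\ge C_A$. This bounds $\mu_k/\mu_{k-1}$, and taking $t=h_k$ bounds $v_k-v=-w/t$. For all $0<t\le4$, (7) and (16) also give
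$$\omega_z(\tau s(1/t))\le C_A\sigma^2\tau^\gamma\qquad(0\le\tau\le\tfrac18). \tag{17}$$

*The arc of Step* 2. Change to units of $\mu_k$, and let $s=s(1)$. Then
$$p(t)=ts+e(t),\qquad e(t)=t(1-t)(I+tJ)^{-1}Js,\qquad Jp(t)=Js-e(t)/t .$$
The derivative of $P=(I+tJ)^{-1}$ is $(P^2-P)/t$. Thus (4) and (15) give
$$|e|+|e'|+|e''|+|Jp|_*\le C\sigma\quad\text{on }[1,2].$$
By the two tests and (7),
$$\omega_z(16p(t))\le C\sigma^2,\qquad \omega_z(Kp(t)/4)\le1 . \tag{18}$$
Lemma 3.2 now proves (a). It also shows that the norms at all points of $[z,z+p(t)]$ are equivalent, both for $\nu=1$ and for $\nu=\theta^2$.

By (3), (18), and Lemma 3.1, $\kappa(z,z+p(t))\le C\sigma^2$. This completes (b). By (17) and (18), Lemma 3.4 applies to $d=p(t)$, with $\tau_1=4/K$ and $B=C_A\sigma^2$. Together with Lemma 3.3 it gives, for the segment $[z,z+p(t)]$ and either value of $\nu$,
$$|r-2E|_*\le C_A\eta\sigma,\qquad |r|_*\le C\sigma . \tag{19}$$
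For the second bound we take $K$ so large that $C_A\eta\le1$. This proves (d) and the first half of (c). It also gives $|F(z+p(t))-F(z)|_*\le C\sigma$. No later constant depends on $A$.

*The subdivision.* For an interval $\mathcal I=[a,b]\subset[1,2]$, write $\kappa(\mathcal I)=\kappa(z+p(a),z+p(b))$. The difference quotients of $p$ over subintervals of $\mathcal I$ differ from each other by at most $C\sigma|\mathcal I|$ in the norm $|\cdot|$. Hence, for a partition of $\mathcal I$ into at most eight intervals $\mathcal I'$,
$$\sum\frac{\kappa(\mathcal I')}{|\mathcal I'|}\le\frac{\kappa(\mathcal I)}{|\mathcal I|}+C\sigma^2|\mathcal I| . \tag{20}$$
Let $\mathcal I_0\supset\dots\supset\mathcal I_j$ be the intervals selected, and put $q_i=\kappa(\mathcal I_i)/|\mathcal I_i|^2$. By (3), (18), and Lemma 3.1, $q_0\le C\sigma^2$. By (20), $q_{i+1}\le\frac43(q_i+C\sigma^2)$. Since $\frac43<8^{1/5}$, it follows that $\kappa(\mathcal I_i)\le C\sigma^2|\mathcal I_i|^\gamma$.

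Let $t$ be the final midpoint, and let $a$ be either end of $\mathcal I_i$. Then $|a-t|\ge|\mathcal I_i|/8$. Cutting $\mathcal I_i$ at $t$ and using (20) and (3), we find
$$\psi_{z_{k+1}}(p(a)-p(t))\le C\sigma^2|\mathcal I_i|^\gamma .$$
By (7), the same bound holds for $\psi_{z_{k+1}}((a-t)s/2)$. Using both ends and all $i$ gives
$$\omega_{z_{k+1}}(\tau s)\le C\sigma^2\tau^\gamma \tag{21}$$
for $|\mathcal I_j|/16\le\tau\le1/16$. For $\tau\le|\mathcal I_j|$, (6) and the stopping rule of Step 2 show that $\tau^{-2}\omega_{z_{k+1}}(\tau s)$ is within $\sigma^2$ of $s^TS_{k+1}s$. So (21) holds for all $0\le\tau\le1/16$.

*The new point.* By (18), Lemma 3.1, and convexity,
$$\omega_{z_{k+1}}(4s_k)\le C\sigma^2,\qquad \omega_{z_{k+1}}(cKs_k)\le1 .$$
Combining the first bound with (21) and (7), we get $\omega_{z_{k+1}}(\tau s_k)\le C\sigma^2\tau^\gamma$ for $0\le\tau\le4$. Lemma 3.4 at $z_{k+1}$, with $d=-s_k$, proves the rest of (c). Then (13) gives $|J_{k+1}s_k|_*\le C\sigma$. Thus (16) holds at the next iteration with a constant independent of $A$, and we choose $A$ at least that large. □

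By (a) and the bounds on $\mu_{k+1}/\mu_k$, the norms belonging to consecutive iterations are equivalent up to absolute constants. We use this without further comment.

COROLLARY 4.2. *For $k\ge0$ and every vector $\xi$,*
$$|r_k^T\xi|\le\tfrac12\psi_{z_{k+1}}(\xi)+C\sigma\theta\mu_k^2\|\xi\|+C\sigma^2\mu_k^3 .$$

*Proof.* Work in units of $\mu_k$, with the norm at $z_{k+1}$ for $\nu=\theta^2$. By (d), $|r_k^T\xi|\le C_1\sigma|\xi|$ for an absolute $C_1$. Apply (8) with $\beta=12C_1\sigma$. □

## 5. Bounding the parameters.

We now show that $\sum\mu_k^4$ is bounded in terms of the initial residual $g$. Define
$$\rho_k=\mu_k\,r_k^T(S_{k+1}+\mu_kI)^{-1}r_k,\qquad a_k=\rho_k+\|v_{k+1}-v_k\|^2+\kappa_k/h_k,$$
$$\Phi_k=\tfrac12\|v_k\|^2+h_kv_k^TS_kv_k .$$
For $k=-1$ the last term of $a_k$ is omitted. A change to units of $\mu$ divides these quantities by $\mu^4$. We have $a_{-1}\le2g^2$ and $\Phi_0\le g^2$, and Lemma 4.1 gives $a_k\le C\sigma^2\mu_k^4$. Put
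$$\Sigma_N=\sum_{k=0}^N\mu_k^4,\qquad Z_N=g^2+\eta\sigma^2\Sigma_N .$$

The first lemma gains a factor $\eta$ over the termwise bound on $\rho_k$. Its proof compares the iterates with a proximal point sequence [11] that is drawn slowly toward them.

LEMMA 5.1. $\sum_{k=0}^N\rho_k\le CZ_N$.

*Proof.* Let $\hat z_0=z_0$, write $\xi_k=\hat z_k-z_k$ and $\hat F_k=F(\hat z_k)$, and define $\hat z_{k+1}$ by
$$\hat z_{k+1}+h_k\hat F_{k+1}=\hat z_k-\eta\xi_k . \tag{22}$$
This is possible because $I+hF$ is a bijection when $F$ is continuous and monotone and $h>0$ [7]. By (13),
$$\xi_{k+1}+h_k(\hat F_{k+1}-F_{k+1})=(1-\eta)\xi_k-h_kr_k .$$
Put $X_k=\|\xi_{k+1}\|^2+h_k\psi_{z_{k+1}}(\xi_{k+1})$ and $X_{-1}=0$. Take the inner product with $\xi_{k+1}$, and use (3), Corollary 4.2, and $\theta^2\le\eta$. The result is
$$X_k\le\big((1-\eta)\|\xi_k\|+C\sigma\theta\mu_k\big)^2+C\sigma^2\mu_k^2\le(1-\eta)X_{k-1}+C\sigma^2\mu_k^2 .$$
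Iterating, and using $2\mu_j^2\mu_k^2\le\mu_j^4+\mu_k^4$, we obtain
$$\sum_{k=0}^N\mu_k^2(X_{k-1}+X_k)\le C\eta^{-1}\sigma^2\Sigma_N . \tag{23}$$

Let $\hat\kappa_k=\kappa(\hat z_k,\hat z_{k+1})$ and $u=\hat F_{k+1}-\hat F_k$. By (22),
$$\frac{2\hat\kappa_k}{h_k}=\|\hat F_k\|^2-\|\hat F_{k+1}\|^2-\|u\|^2-\frac{2\eta\,u^T\xi_k}{h_k}\le\|\hat F_k\|^2-\|\hat F_{k+1}\|^2+\eta^2\mu_k^2X_{k-1}.$$
With (23), this gives $\sum_{k\le N}\mu_k\hat\kappa_k\le CZ_N$. It therefore suffices to prove, in units of $\mu_k$, that
$$\rho_k\le C(\hat\kappa_k+\eta^2\sigma^2+\eta^2X),\qquad X=X_{k-1}+X_k . \tag{24}$$

Since $\rho_k\le C\sigma^2$, we may assume $\hat\kappa_k\le1$ and $\sqrt X\le\sigma/\eta\le\eta$. Then (8) gives $|\xi_k|+|\xi_{k+1}|\le C\sqrt X$. The endpoints and midpoint of $[\hat z_k,\hat z_{k+1}]$ are displaced from those of $[z_k,z_{k+1}]$ by $\xi_k$, $\xi_{k+1}$, and their mean. Along each displacement, $|J-J_k|\le C\eta$, by Lemma 4.1(a) and (6). The contributions of $J_k$ cancel in a second difference, so
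$$|E_k-E(\hat z_k,\hat z_{k+1})|_*\le C\eta\sqrt X .$$
The norms at $z_k$ and at the displaced midpoint are equivalent. Lemmas 3.3 and 4.1(c) now give (24). □

LEMMA 5.2. $\max_{0\le k\le N}\Phi_k+\sum_{k=-1}^{N-1}a_k\le CZ_N$.

*Proof.* In units of $\mu_k$, (13) gives
$$|J_ks_k|_*\le C\big(\|v_k-v_{k-1}\|+\sqrt{\rho_{k-1}}\big). \tag{25}$$
By Lemma 4.1(c), $|r_k'|_*\le|r_k|_*+C\eta\sigma$. Using (13) again, and then (14) and (15) at index $k+1$, we get
$$|F_{k+1}-F_k|_*+|v_{k+1}-v_k|\le C\big(\|v_k-v_{k-1}\|+\sqrt{\rho_{k-1}}+\sqrt{\rho_k}+\eta\sigma\big). \tag{26}$$

Return to the original units. Multiply $(I+h_{k+1}J_{k+1})v_{k+1}=v_k+r_k$ by $v_{k+1}^T$, and note that $v_k^Tr_k=h_kv_k^TS_kv_k-\kappa_k/h_k$. This gives the identity
$$\Phi_{k+1}-\Phi_k+\kappa_k/h_k+\tfrac12\|v_{k+1}-v_k\|^2=r_k^T(v_{k+1}-v_k).$$
By (26), the right-hand side is at most
$$\tfrac14\|v_k-v_{k-1}\|^2+C(\rho_{k-1}+\rho_k+\eta^2\sigma^2\mu_k^4).$$
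Sum over $k$ and apply Lemma 5.1. □

It remains to connect rejected trials with the $a_k$. Let $\tilde s_k=s(\mu_k/2)$ on the path at $z_k$. In units of $\mu_k$,
$$\tilde s_k=-2(v_k+w),\qquad J_k\tilde s_k=J_ks_k+w,\qquad w=(h_k-2)(I+2J_k)^{-1}J_kv_k .$$
Hence, by (15) and (25),
$$|\tilde s_k+2v_k|+|J_k\tilde s_k|_*\le C\sqrt{a_{k-1}} . \tag{27}$$

LEMMA 5.3. *Let $k\ge m\ge1$ and $\Lambda\ge1$, and suppose that*
$$\sum_{i=k-m}^{k-1}h_i\ge\frac{4\Lambda}{\mu_k},\qquad\sum_{i=k}^{k+m-1}h_i\ge\frac{4\Lambda}{\mu_k} . \tag{28}$$
*In units of $\mu_k$, put $\zeta^2=\eta^2\sigma^2+\sum_{i=k-m-1}^{k+m-1}a_i$. Then $\zeta\le C_m\sigma$, and, if $\sigma$ is small enough in terms of $m$,*
$$\omega_{z_k}(\Lambda\tilde s_k)+|J_k\tilde s_k|_*^2\le C_m\zeta^2 .$$
*Here $C_m$ depends only on $m$.*

*Proof.* Over the indices involved, all parameters and norms are equivalent up to $C_m$. This gives the bound on $\zeta$, and with (28) it gives $\Lambda\le C_m$. For $k-m\le i,j<k+m$, (26) shows that $|F_{i+1}-F_i|_*+|v_i-v_j|\le C_m\zeta$. Therefore
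$$(F_{i+1}-F_i)^Ts_j=\frac{h_j}{h_i}\kappa_i+h_j(F_{i+1}-F_i)^T(v_i-v_j)\le C_m\zeta^2 .$$
Sum over $k\le i,j<k+m$. By (3), the chord $d=z_{k+m}-z_k$ satisfies $\psi_{z_k}(d)\le C_m\zeta^2$.

Let $T\ge4\Lambda$ be the second sum in (28). Then $|d+Tv_k|\le C_m\zeta$, so (27) gives $\Lambda\tilde s_k=(2\Lambda/T)d+w$ with $|w|\le C_m\zeta$. By (7), $\psi_{z_k}(\Lambda\tilde s_k)\le C_m\zeta^2$. The chord $z_{k-m}-z_k$ gives the same bound for $-\Lambda\tilde s_k$. The remaining term is bounded by (27). □

THEOREM 5.4. *The sequence generated by a stage satisfies*
$$\sigma^2\sum_{k\ge0}\mu_k^4+\sum_{k\ge0}a_k+\sup_k\Phi_k\le Cg^2 .$$

*Proof.* Associate $\Lambda=64$ with test (4) and $\Lambda=K$ with test (5). For each test choose an integer $m$ with $(2m+1)(4\Lambda/m)^4\le\frac18$. The first $m$ is absolute, and the second depends only on $K$.

Fix $N$. If the first trial of iteration $k$ is accepted, then $\mu_k=\mu_{k-1}/2$. Such indices contribute at most $(g^2/\sigma^2+\Sigma_N)/16$ to $\Sigma_N$. At every other index, $\tilde s_k$ failed one of the tests. Using the $\Lambda$ and $m$ of that test, we distinguish three cases.

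(i) *$m\le k\le N-m$, and (28) is false.* Then some $i$ with $|i-k|\le m$ has $\mu_i\ge m\mu_k/(4\Lambda)$. Hence
$$\mu_k^4\le(4\Lambda/m)^4\sum_{|i-k|\le m}\mu_i^4 .$$
For the two tests together, these indices contribute at most $\Sigma_N/4$.

(ii) *$m\le k\le N-m$, and (28) is true.* By Lemma 5.3, failure of (5) would give $\frac18<C_m\sigma^2$, which our choice of $\sigma$ excludes. So (4) failed, and $\sigma^2/8<C\zeta^2$ with $C$ absolute. Since $\eta$ is small, in the original units we get
$$\sigma^2\mu_k^4\le C\sum_{i=k-m-1}^{k+m-1}a_i .$$
By Lemma 5.2, these indices contribute at most $CZ_N/\sigma^2$.

(iii) *$k<m$ or $k>N-m$.* In units of $\mu_k$ we have $|v_k|^2\le2\Phi_k$, so (27) gives
$$|\tilde s_k|^2+|J_k\tilde s_k|_*^2\le C(\Phi_k+a_{k-1}).$$
By (6), failure of (4) forces $\Phi_k+a_{k-1}\ge c\sigma^2$, and failure of (5) forces $\Phi_k+a_{k-1}\ge c/K^2$. In the original units, Lemma 5.2 gives $\mu_k^4\le CZ_N/\sigma^2$ or $\mu_k^4\le CK^2Z_N$, respectively. There are at most $2m$ such indices for each test. As $\sigma$ is small in terms of $K$, they contribute at most $CZ_N/\sigma^2$.

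Altogether,
$$\Sigma_N\le\big(\tfrac5{16}+C\eta\big)\Sigma_N+Cg^2/\sigma^2 .$$
For large $K$ this gives $\sigma^2\Sigma_N\le Cg^2$, and so $Z_N\le Cg^2$. Apply Lemma 5.2 and let $N\to\infty$. □

## 6. Global convergence and complexity.

We now restore the stopping test of Algorithm 2.2.

LEMMA 6.1. *Let $z_*$ be any saddle point, let $d_0=\|z_0-z_*\|$, and put $Q=1+Md_0^2/(\sigma g)$. A stage ends after at most $CQ^{2/3}$ steps. Each step uses one Hessian and at most $C(1+\log Q)$ values of $f$ and $F$. Every iterate $z$ of the stage, including the point returned, satisfies*
$$\|z-z_*\|\le(1+C\theta^2)d_0+C\sqrt{g/M}. \tag{29}$$
*If $S\succeq\alpha I$ everywhere, with $\alpha>0$, the number of steps is also at most $C(1+Mg/(\sigma\alpha^2))^{2/5}$.*

*Proof.* Take $M=1$ and put $b=\sqrt{\sigma g}$. By Theorem 5.4, $\sigma\mu_k\le Cb$ and $\|v_k\|\le Cg$ for all $k$.

Consider the stopping trial $s=s(\mu_{-1})$ at $z_{k+1}$. In units of $\mu_{-1}$ we have $g=\sigma$ and $\mu_k\le C$. By (13), (15), and Lemma 4.1(d),
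$$\|s\|\le\|v_k\|+C\sigma\mu_k^{3/2},\qquad\|F(z_{k+1}+s)\|\le\|s\|+\tfrac12\|s\|^2 .$$
In the original units, the stopping trial therefore has length at most $Cb$; this is also true at $z_0$. Moreover, for a small absolute $c_0$, the trial at $z_{k+1}$ succeeds whenever $\|v_k\|\le c_0g$ and $\sigma\mu_k^2\le c_0g$.

Suppose that the steps $s_0,\dots,s_{N-1}$ are carried out. Call $k$ *active* if $\|v_k\|>c_0g$. Every inactive $k<N-1$ has $\sigma\mu_k^2>c_0g$, so Theorem 5.4 allows at most $C$ inactive steps. Put $P_l=\sum_{k<l}\|s_k\|^2$. The active $k<l$ satisfy $\sum\mu_k^{-2}\le CP_l/g^2$. Hence the Cauchy–Schwarz inequality and Theorem 5.4 give
$$\sum_{k<l}\sigma\mu_k\le C(\sqrt{P_l}+b). \tag{30}$$

Let $d_k=\|z_k-z_*\|$ and $\xi=z_*-z_{k+1}$. By (3), $-F_{k+1}^T\xi\ge\psi_{z_{k+1}}(\xi)$. Since $v_k=F_{k+1}-r_k$, Corollary 4.2 gives
$$d_{k+1}^2+\|s_k\|^2=d_k^2+2h_kv_k^T\xi\le d_k^2+C\sigma\mu_k(\theta d_{k+1}+b).$$
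With $D=\max_{k\le N}d_k$, summation and (30) yield
$$d_l^2+\tfrac12P_l\le d_0^2+C(\theta D+b)^2\qquad(l\le N).$$
As $\theta$ is small, $D^2\le(1+C\theta^2)d_0^2+Cb^2$ and $P_N\le C(d_0^2+b^2)$. This proves (29). By Hölder's inequality, with sums over the active steps, their number is at most
$$\Big(\sum\mu_k^4\Big)^{1/3}\Big(\sum\mu_k^{-2}\Big)^{2/3}\le C\Big(\frac{P_N}{\sigma g}\Big)^{2/3}\le CQ^{2/3}.$$

Step 1 of each search makes at most $C$ trials, by Lemma 4.1. If a search is made at $z_k$, then either $k=0$, or $k-1$ is active, or $\sigma\mu_{k-1}^2>c_0g$. In each case $\mu_k\ge\mu_{k-1}/2\ge cg/(d_0+b)$. Also $\|s(\mu_k)\|\le\|s_k\|\le C(d_0+b)$, because $\|s(\mu)\|$ is nonincreasing in $\mu$. Thus $\|s(\mu_k)\|/\mu_k\le C\sigma Q$, and Step 2 has at most $C(1+\log Q)$ rounds.

Finally, if $S\succeq\alpha I$, then $a_k\ge\kappa_k/h_k\ge\alpha h_k\|v_k\|^2$. By Theorem 5.4, the active steps satisfy $\sum\mu_k^{-1}\le C/\alpha$. Their number is at most
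$$\Big(\sum\mu_k^4\Big)^{1/5}\Big(\sum\mu_k^{-1}\Big)^{4/5}\le C\big(g/(\sigma\alpha^2)\big)^{2/5}. \qquad\square$$

We can now prove the main result. Let $g_j$ be the value of $\|F\|$ at the start of stage $j$. The constants in $O(\cdot)$ depend only on the universal numbers $K$ and $\sigma$.

THEOREM 6.2. *Let $f$ be convex–concave on $\mathbb R^n$ with $L$-Lipschitz Hessian, let a saddle point $z_*$ lie within distance $R$ of the starting point, and let $0<\varepsilon\le LR^2$. Run Algorithm 2.3 with $M_j=KL\sqrt{g_j/\varepsilon}$ until $g_j\le\varepsilon$. Then it stops after*
$$O\big((LR^2/\varepsilon)^{2/3}\big)$$
*steps of the form (1). Each step uses one Hessian and $O(\log(2LR^2/\varepsilon))$ values of $f$ and $F$. All iterates lie within distance $CR$ of $z_*$. The algorithm does not use $R$.*

*Proof.* For the initial step, $F(z+s)=-\mu s+r$ with $\|r\|\le\frac12L\|s\|^2=\frac12\mu\|s\|$. The inequality $F(z+s)^T(z+s-z_*)\ge0$ then gives $\|s\|\le3R$. Hence stage $0$ starts within $4R$ of $z_*$, and $g_0\le14LR^2$.

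Every stage that is run has $g_j>\varepsilon$ and $g_{j+1}\le g_j/2$. Therefore
$$\sum_j\theta_j^2\le\sum_j(\varepsilon/g_j)^{1/3}\le C,\qquad\sum_j\sqrt{g_j/M_j}\le CR .$$
By (29), all iterates lie within $CR$ of $z_*$. So stage $j$ has $Q=O(LR^2/\sqrt{g_j\varepsilon})$. The bounds $CQ^{2/3}$ of Lemma 6.1 are dominated by a geometric series with sum $O((LR^2/\varepsilon)^{2/3})$. The same lemma bounds the evaluations. □

THEOREM 6.3. *Under the same assumptions on $f$, Algorithm 2.3 with $M_j=KL(j+1)^2$ either stops at a saddle point or generates a sequence that converges to one.*

*Proof.* Here $\sum\theta_j^2\le\sum(j+1)^{-4/3}<\infty$, and $g_j\to0$ geometrically. By (29), the starting points $u_j$ of the stages are bounded. Any limit point $\bar z$ of them is a zero of $F$. Applying (29) with $z_*=\bar z$ shows that all iterates after $u_j$ lie within $C(\|u_j-\bar z\|+\sqrt{g_j/L})$ of $\bar z$. This quantity tends to zero along a subsequence. □

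If the function may be regularized between stages, the same search reaches the exponent of [4] and [13].

COROLLARY 6.4. *Under the assumptions of Theorem 6.2, suppose that $R$ is known. Let $z^0$ be the result of the initial step, and put $F_\alpha(z)=F(z)+\alpha(z-z^0)$. Stages applied to the maps $F_\alpha$, with $M=KL$ and decreasing $\alpha$, find a point with $\|F\|\le\varepsilon$ using $O((LR^2/\varepsilon)^{2/5})$ Hessians.*

*Proof.* Each $F_\alpha$ comes from a convex–concave function with the same $L$ and with $S\succeq\alpha I$. Put $\bar R=4R$. The zero $z_\alpha$ of $F_\alpha$ satisfies $(z^0-z_\alpha)^T(z_\alpha-z_*)\ge0$, so $\|z_\alpha-z^0\|\le\bar R$.

We maintain $\|F_\alpha(z)\|\le\alpha\bar R$, which holds for $z=z^0$ and $\alpha=L\bar R$. This inequality implies $\|z-z_\alpha\|\le\bar R$, and therefore
$$\|F(z)\|\le3\alpha\bar R,\qquad \|F_{\alpha/2}(z)\|\le2\alpha\bar R .$$
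So at most two stages restore it after $\alpha$ is halved. By Lemma 6.1 they take $O((L\bar R/\alpha)^{2/5})$ steps. Continue until $3\alpha\bar R\le\varepsilon$, and sum the geometric series. □

## 7. Searches that control the residual.

The obvious way to carry the search of [1] over to saddle points is to use $\|F\|$ as a merit function. Theorem 6.2 corresponds to a residual of order $N^{-3/2}$ after $N$ steps. We show that a search that keeps $\|F\|$ bounded cannot improve on $N^{-1}$, even if it is nonmonotone and has full knowledge of $f$.

THEOREM 7.1. *For every $N\ge1$ and $B\ge1$, there are a convex–concave $f$ on $\mathbb R^3\times\mathbb R^2$ with $L$-Lipschitz Hessian and a point $z_0$ at distance $R$ from its saddle point with the following property. Every sequence (1) that satisfies $\|F(z_k)\|\le B\|F(z_0)\|$ for $k\le N$ has*
$$\min_{k\le N}\|F(z_k)\|\ge\frac{cLR^2}{BN}.$$

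*Proof.* Let $P$ be the rotation of $\mathbb R^2$ by a right angle. Fix a smooth, compactly supported map $\chi:\mathbb R^2\to\mathbb R^2$ with $\chi(x)=x$ for $\|x\|\le3$. Put $q(x,y)=\chi(x)^T\chi(y)$ and $U(x)=C_0(\|x\|-2)_+^3$, where $C_0$ bounds $\|\nabla^2q\|$. With $\alpha=1/(4BN)$ and a small $\delta>0$, let
$$f=\alpha x^TPy+q(x,y)\sin w+\frac{w^2}{2\delta^2}+\frac\delta2(\|x\|^2-\|y\|^2)+U(x)-U(y).$$
We minimize over $(x,w)$ and maximize over $y$.

We have $q_{xx}=0$ for $\|x\|<3$, and $\nabla^2U\succeq C_0I$ elsewhere. Hence $f_{xx}\succeq\delta I$, and likewise $f_{yy}\preceq-\delta I$. Also $f_{ww}\ge\delta^{-2}-C$ and $\|f_{xw}\|\le C$. So for small $\delta$ the function is strongly convex–concave, with its saddle point at the origin. Its Hessian has an absolute Lipschitz constant $L$.

Write $u=(x,y)$ and $Au=(Py,Px)$. The matrix $A$ is skew and orthogonal. Start at $x=y=(2^{-1/2},0)$, $w=-\delta^2/2$, so that $R\le2$. Below, $o(1)$ refers to $\delta\to0$ with $N$ and $B$ fixed, uniformly over the parameters $\mu_k$ of the sequence. The $w$-component of $F$ is $F_w=w/\delta^2+q\cos w$. Thus $\|F(z_0)\|=\alpha+o(1)$, and the hypothesis forces $|w_k|\le C\delta^2$.

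Define $\bar u_0=u_0$ and $\bar u_{k+1}=\mu_k(\mu_kI+\alpha A)^{-1}\bar u_k$. This sequence stays in the subspace $x=y$, and
$$\|\bar u_{k+1}\|^2=\|\bar u_k\|^2-\|\bar u_{k+1}-\bar u_k\|^2 . \tag{31}$$
As long as $\|u_k\|<2$, the $u$-rows of (1) read
$$(\mu_kI+\alpha A+o(1))(u_{k+1}-u_k)=-\alpha Au_k+o(1).$$
Since $\|(\mu_kI+\alpha A)^{-1}\|\le1/\alpha$, induction gives $u_k=\bar u_k+o(1)$ for $k\le N$. The $w$-row of (1) gives
$$F_w(z_{k+1})=-\mu_k(w_{k+1}-w_k)+(x_{k+1}-x_k)^T(y_{k+1}-y_k)+o(1).$$
If $\mu_k\le1/\delta$, the first term is $o(1)$, and the hypothesis yields
$$\tfrac12\|\bar u_{k+1}-\bar u_k\|^2\le B\alpha+o(1).$$
If $\mu_k>1/\delta$, the same bound holds because $\|\bar u_{k+1}-\bar u_k\|\le\alpha\delta$. By (31), $\|\bar u_k\|^2\ge\frac12-o(1)$ for $k\le N$. Hence, for small $\delta$,
$$\|F(z_k)\|\ge\alpha\|u_k\|-o(1)\ge\frac\alpha2=\frac1{8BN}. \qquad\square$$

## 8. Implementation and limitations.

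The device of [1] makes the trials inexpensive. Reduce $J$ to Hessenberg form and $S$ to tridiagonal form by orthogonal similarities, once per iteration. Each trial step, and each quadratic form in (4), then costs $O(n^2)$ operations. Apart from evaluations, an iteration of a stage in Theorem 6.2 costs $O(n^3+n^2\log(2LR^2/\varepsilon))$ operations. The iterates and the trials of Step 2 lie on the path, but the tests (4) and (5) sample $f$ off it.

The values of $K$ and $1/\sigma$ that the proof requires are enormous. The results concern exponents, and we make no claim of practical efficiency. Section 3 uses the convex–concave structure, so general monotone equations are not covered. For pure minimization, rates better than that of Theorem 6.2 are known [8], [10]. We have not determined whether $2/3$ is the best exponent that iteration (1) can achieve on saddle point problems.
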